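# Binary Coded Apertures and Keyed Exposures with $O(s\log(nB))$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded aperture keyed exposure camera convolves $B$ frames of $n$ pixels with masks, adds the results, and records $m$ samples on a fixed grid. Harmany, Marcia and Willett proved that random binary masks give the Restricted Isometry Property of order $s$ when $m\gtrsim s^2\log(nB)$. Later work on random convolutions lowered this to $s\log^2s\,\log^2(nB)$. This paper shows that $m\gtrsim s\log(nB)$ suffices for a suitable distribution of binary masks, on the same grid and for every sparsity, downsampling factor and exposure length. The bound also holds for an explicit distribution of gray-level masks, for which it is sharp. No matrix does better when $s\le(nB)^{0.99}$. At a fixed compression ratio, no choice of masks reaches sparsity proportional to $m$.

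**Index Terms:** Compressed sensing, coded apertures, coded exposure, restricted isometry, additive energy.

## I. Introduction

Compressed sensing recovers a sparse scene from fewer measurements than the scene has pixels. The best guarantees concern matrices with independent entries, which are hard to build optically. A coded aperture is simple to build, but it can only apply a convolution, and the detector behind it samples on a regular grid.

Harmany, Marcia and Willett [1] proposed changing the aperture during the exposure, an architecture they call Coded Aperture Keyed Exposure (CAKE) sensing. Their main theorem gives restricted isometry for $m\ge c_1s^2\log(nB)$, with failure probability at most $2n^2B^2e^{-c_2m/s^2}$. We ask how many measurements this architecture needs when its masks are well chosen.

### A. Problem Formulation

Frames $f_1,\dots,f_B$ and masks $h_1,\dots,h_B$ are real $n_1\times n_2$ arrays, and $n=n_1n_2$. The operator $D_{\rm sub}$ keeps the pixel in a fixed position of each $d_1\times d_2$ block. Put $m_i=n_i/d_i$, $d=d_1d_2$, $m=n/d$ and $N=nB\ge2$. The CAKE matrix $A\in\mathbb R^{m\times N}$ is defined by
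$$Af=D_{\rm sub}\sum_{t=1}^B h_t*f_t, \tag{1}$$
where $*$ is circular convolution. Snapshot imaging is the case $B=1$. A mask is *binary* if its entries are $\pm\sqrt{d/n}$.

### B. Contributions

Our main result, Theorem 3, replaces $s^2$ by $s$ in both the measurement count and the probability exponent of [1]. The masks are still binary, and they are still independent and identically distributed across frames. The entries within a mask are now dependent, so that its transfer functions have no large peaks. We deduce this result from Theorem 2, which treats explicit gray-level masks. Theorem 4 gives lower bounds.

The improvement concerns fixed distortion $\delta$. Our constants are polynomial in $1/\delta$, with a worse exponent than the usual $\delta^{-2}$. We prove that the binary distribution exists, but do not give an efficient sampler for it.

### C. Organization of the Paper

Section II reviews earlier work and states the comparison theorems we use. Section III presents the mask designs and their guarantees. Section IV describes the deterministic result on sparse scenes behind them, and Section V concludes. Proofs are in the Appendix. The letters $C,c$ denote positive absolute constants that may change from line to line.

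## II. Background

### A. Compressed Sensing

**Definition 1 (Restricted Isometry Property).** Let $\Sigma_s$ be the set of real unit vectors with at most $s$ nonzero entries, and let $\delta_s(A)=\sup_{x\in\Sigma_s}|\|Ax\|_2^2-1|$. The matrix $A$ is RIP$(s,\delta)$ if $\delta_s(A)\le\delta$.

The condition $\delta_{2s}<\sqrt2-1$ guarantees stable recovery by $\ell_1$ minimization. For $s\ge2$, every RIP$(s,1/2)$ matrix has
$$m\ge cs\log(eN/s). \tag{2}$$
Both facts are in [2].

### B. Random Convolutions

For a fixed sampling set, Rauhut, Romberg and Tropp [3] obtained the RIP from $(s\log n)^{3/2}$ samples of a random convolution. Krahmer, Mendelson and Rauhut [4] reduced this to $s\log^2s\log^2n$. For concatenated convolutions such as (1), Romberg and Neelamani [5] obtained $s\log^5N$. Zhang, Gan, Sun and Ling [6] brought this to $s\log^2s\log^2N$ by the method of [4]. These are the best published bounds we know for deterministic sampling.

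Better bounds are known when the sample locations are random, which (1) does not allow. Huang, Pang and Xu [7] need $s\log^2s\log n$ rows for the RIP. Mendelson, Rauhut and Ward [8] obtain recovery, without the RIP, from $s\log(n/s)$ rows when $s\lesssim\sqrt{n/\log n}$. For random rows of a Fourier or Hadamard matrix, Burstein, Iosevich and Krause [9] need $s\log(2s)\log(2en/s)$ rows.

### C. Comparison of Random Vectors

A real random vector $Z$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle Z,t\rangle}\le e^{\sigma^2\|t\|_2^2/2}$ for all $t$. Write $\mathsf w(T)$ for the Gaussian mean width of a set $T$, and $r$ for a vector of independent uniform signs.

**Theorem 1 (Known Comparison Results).** Let $T\subset\mathbb R^p$ be bounded and symmetric.

(a) [10] There are nested partitions $\mathcal A_i$ of $T$, with $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$, whose cells satisfy $\sum_i2^{i/2}\operatorname{diam}\mathcal A_i(t)\le C\mathsf w(T)$ for all $t\in T$. Hence $\mathbb E\sup_T\langle Z,t\rangle\le C\sigma\mathsf w(T)$ for $\sigma$-subgaussian $Z$.

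(b) [11] One has $T\subset T_1+T_2$ with $\sup_{T_1}\|t\|_1+\mathsf w(T_2)\le C\,\mathbb E\sup_T\langle r,t\rangle$. Hence, if $Z$ is $\sigma$-subgaussian and $\|Z\|_\infty\le\sigma$, then $\mathbb E\|Z\|\le C\sigma\,\mathbb E\|r\|$ for every seminorm.

(c) [12] Suppose $T$ is finite and meets $\sigma\mathcal B$ for every symmetric convex body $\mathcal B$ of Gaussian measure at least $1/2$. Then $T$ supports a symmetric $C\sigma$-subgaussian distribution.

## III. Mask Design for CAKE Sensing

### A. Polyphase Representation

The sampling grid is a subgroup $H\cong\mathbb Z_{m_1}\times\mathbb Z_{m_2}$ of the pixel group. Let $\Gamma$ be its character group, written additively. The unitary Fourier transform on $H$ is $\hat x(\xi)=m^{-1/2}\sum_l x(l)\overline{\xi(l)}$.

A *channel* $j=(t,a)$ consists of a frame index and one of $d$ coset representatives of $H$. There are $K=dB$ channels. For $l\in H$ put $x_j(l)=f_t(l+a)$ and $h^{(j)}(l)=h_t(l-a)$. The vector $x=(x_j)$ is a rearrangement of $f$, and the *components* $h^{(j)}$ partition the mask entries. In this notation (1) reads $Ax=\sum_jh^{(j)}*x_j$. With $g_j=\sqrt m\,\widehat{h^{(j)}}$,
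$$\|Ax\|_2^2=\sum_{\xi\in\Gamma}|X_\xi(x)|^2,\qquad X_\xi(x)=\sum_{j=1}^Kg_j(\xi)\hat x_j(\xi).$$
We write $\hat x(\xi)=(\hat x_j(\xi))_j\in\mathbb C^K$. We also fix a set $\Gamma_+$ containing one element of each pair $\{\xi,-\xi\}$.

### B. Masks with Flat Components

Choose the values $g_j(\xi)$, $\xi\in\Gamma_+$, independently. They are uniform on the unit circle if $\xi\ne-\xi$, and uniform on $\{\pm1\}$ otherwise. Put $g_j(-\xi)=\overline{g_j(\xi)}$. We call the resulting masks *flat*. They are real and have the same energy as binary masks. This is Romberg's random phase construction [13], applied to each component separately.

**Theorem 2 (CAKE Sensing with Flat Masks).** Let $0<\delta<1$. If the masks are flat and $m\ge C\delta^{-24}s\log(nB)$, then $A$ is RIP$(s,\delta)$ with probability at least $1-e^{-c\delta^2m/s}$.

The proof is in Appendix E.

### C. Binary Masks

**Theorem 3 (CAKE Sensing with Binary Masks).** For every $0<\delta<1$ there are $c_1,c_2>0$, depending only on $\delta$, with the following property. Whenever
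$$m\ge c_1\,s\log(nB),$$
there is a distribution on binary masks such that, if $h_1,\dots,h_B$ are drawn from it independently, then $A$ is RIP$(s,\delta)$ with probability at least $1-e^{-c_2m/s}$.

**Remark 1.** With $\delta'=\delta/\log(2/\delta)$, one can take $c_1=C\delta'^{-24}$ and $c_2=c\delta'^2$. Neither constant depends on $d$ or $B$.

**Remark 2.** The hardware in [1] is unchanged. An affine map turns the two mask values into open and closed elements, and $A$ and $A^T$ can be applied in $O(N\log m)$ operations.

The proof is in Appendix F.

### D. Limits of the Architecture

**Theorem 4 (Lower Bounds).** Let $dB\ge2$.

(a) If the masks are flat and $m\le cs\log m$, the probability that $A$ is RIP$(s,1/2)$ tends to zero as $m\to\infty$.

(b) For every $L_0$ and all $m$ sufficiently large in terms of $L_0$, no real masks make $A$ RIP$(s,1/2)$ with $s\ge m/L_0$.

The proof is in Appendix G.

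By (2), Theorems 2 and 3 are optimal among all matrices when $2\le s\le N^{0.99}$. Since $\log N\le\log(N/s)+\log m$ for $s\le m$, part (a) and (2) show that $s\log N$ is the correct order for flat masks at every $s\ge2$. Part (b) shows that no mask design allows $\log N$ to be replaced by $\log(eN/s)$ in general.

## IV. The Spectrum of a Sparse Scene

The proofs rest on the fact that the large Fourier coefficients of a sparse scene can be located with few bits. In this section and Appendices A–F, $m$ exceeds an absolute constant, and
$$L=m/s,\qquad \beta=(\log m)/L\le1/2.$$
The hypotheses of Theorems 2 and 3 imply both assumptions.

We describe subsets of $\Gamma$ by prefix-free binary words. One decoder, depending only on $H$, serves for all scenes. A word begins with a tag naming the construction used and, where needed, parameters such as $s$ and $k$. Let $\operatorname{len}(S)$ be the length of the word for $S$, with $\operatorname{len}(\emptyset)=0$ and $\operatorname{len}(\Gamma)=O(1)$. Union bounds over words use Kraft's inequality, $\sum2^{-\text{length}}\le1$.

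**Definition 2 (Envelope).** An *envelope* of $w:\Gamma\to[0,\infty)$ is a sequence of sets $S_k\supset\{w>2^{-k}\}$, $k\in\mathbb Z$. Its *mass* is $\sum_k4^{-k}|S_k|$ and its *cost* is $\sum_k4^{-k}\operatorname{len}(S_k)$.

We use four elementary rules.

- Including all earlier levels in level $k$, whether their words or their sets, changes mass and cost by a constant factor. In particular, envelopes may be taken nested.
- Shifting indices gives an envelope of $\tau w$, with mass and cost multiplied by at most $4\tau^2$.
- Taking unions gives an envelope of $\max_iw_i$. Masses and costs add, up to a constant factor.
- Let $k_0,k_1$ be the least integers with $4^{k_0}\ge L$ and $4^{k_1}\ge m$. If $w\le L^{-1/2}$, we take $S_k=\emptyset$ for $k<k_0$ and $S_k=\Gamma$ for $k\ge k_1$, which adds $O(1)$ to the mass. An overhead of $O(\log m)$ bits per level then costs $O(\beta)$.

The last rule applies to sparse scenes because $\|\hat x(\xi)\|_1\le L^{-1/2}$ for $x\in\Sigma_s$.

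**Proposition 1 (One Channel).** For every $s$-sparse unit vector $x\in\mathbb R^H$ there is a set $R\subset\Gamma$ such that $\|\hat x1_R\|_2^2\le C\beta^{4/3}$, and $|\hat x|1_{R^c}$ has an envelope of mass at most $C$ and cost at most $C\beta^{0.3}$.

**Proposition 2 (Any Number of Channels).** Every $x\in\Sigma_s\subset\mathbb R^N$ has a decomposition $\hat x(\xi)=u(\xi)+v(\xi)$ such that
$$\sum_\xi\|v(\xi)\|_1^2\le C\beta^{4/3},\qquad \|u(\xi)\|_2\le\|\hat x(\xi)\|_2,$$
and $\xi\mapsto\|u(\xi)\|_2$ has an envelope of mass at most $C$ and cost at most $C\beta^{1/4}$.

These costs tend to zero with $\beta$ alone. Chang's lemma [14] and the entropic descent of [9] lose powers of $\log L$ here. Avoiding that loss is the main difficulty, and our argument uses the fact that $H$ has two generators.

Several ingredients come from earlier work. Lemma 1 is the descent of [9], run inside prescribed sets. Lemma 3 uses the radial isotropic position of Barthe [15] and Forster [16]. Dvir, Saraf and Wigderson [17] used that position to find correlated pairs in short linear dependencies, and [18] gives other relations between additive energy and dimension. Counting sets through their additive relations follows Green [19]; see also Li [20]. The random weights in Appendix D come from precision sampling [21]. Lemma 4 is in the spirit of Kashin representations [22].

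## V. Conclusions

With suitable binary masks, a CAKE camera satisfies the RIP from $O(s\log(nB))$ measurements. When $s\le(nB)^{0.99}$, the convolutional structure and the fixed grid therefore cost only a constant factor relative to an unstructured matrix. We leave open the optimal dependence on $\delta$ and the efficient sampling of the binary masks.

## Appendix

We use the inequalities of Hoeffding, Bernstein and Paley–Zygmund, as well as symmetrization, contraction, and concentration of convex Lipschitz functions of independent signs. See [2], [23].

### A. Two Coding Lemmas

**Lemma 1.** Let $U$ have rows indexed by $\Gamma$, $N'\ge s$ columns, and entries of modulus at most $m^{-1/2}$. Let $x\in\mathbb R^{N'}$ be $s$-sparse with $\|x\|_2\le1$. Let the sets $S_k$, $k_0\le k\le k_1$, have mass at most $M$. For $0<\theta\le1$ put $\gamma=\theta^{-2}L^{-1}\log(eN'/s)$.

Then there are vectors $z_k$ with $|z_k-Ux|\le\theta2^{-k}$ on $S_k$. Given $U,s,\theta$ and $(S_i)_{i\le k}$, the vector $z_k$ is determined by a word of length $\ell_k$, where
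$$\sum_k4^{-k}\ell_k\le C\gamma\log(2+M/\gamma).$$

*Proof.* Write $x$ as the mean of a distribution $p$ on $\{0,\pm\sqrt s\,e_i\}$, with weight $p_i=|x_i|/\sqrt s$ on $\operatorname{sgn}(x_i)\sqrt s\,e_i$. Start from the distribution $q$ that gives weight $1/2$ to $0$ and is otherwise uniform. Then
$$\mathrm{KL}(p\|q)\le\log2+\log(4N'/s)+s\sum_ip_i^2\le C\log(eN'/s).$$

Process the levels in increasing order, and let $x_q$ be the mean of the current $q$. Suppose $|U(x-x_q)(\xi)|>2a$ for some $\xi\in S_k$, where $a=\theta2^{-k}/2$. Choose $\zeta\in\{\pm1,\pm \mathrm i\}$ so that $\varphi(\omega)=\operatorname{Re}\zeta(U\omega)(\xi)$ satisfies $\mathbb E_p\varphi-\mathbb E_q\varphi\ge a$. Multiply $q$ by $e^{aL\varphi}$ and normalize. Since $|\varphi|\le L^{-1/2}$, Hoeffding's lemma shows that the divergence falls by at least $a^2L/2$. When no such $\xi$ remains, put $z_k=Ux_q$.

The numbers $T_k$ of updates therefore satisfy $\sum4^{-k}T_k\le C\gamma$. The outcome of a level depends only on the multiset of pairs $(\xi,\zeta)$ used. We encode $T_k$ in unary and then the multiset. For any $D\ge2$, this takes at most
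$$C\big(1+T_k\log(2+|S_k|/T_k)\big)\le C(1+T_k\log D+|S_k|/D)$$
bits. Take $D=2+M/\gamma$ and concatenate the levels up to $k$. ∎

**Lemma 2.** Let $x\in\Sigma_s$ have any number of channels. Suppose $w(\xi)\le\|\hat x(\xi)\|_2$, and $w$ has an envelope of mass $M$ and cost $\kappa$. Then $w$ has an envelope of mass at most $C$ and cost at most
$$C\big(\kappa+\beta+L^{-1}\log^3L\,\log(2+ML)\big).$$

*Proof.* Form $J=\lceil C\log L\rceil$ independent combinations $x^{(i)}=\sum_jr_{ij}x_j$ with random signs. Each is an $s$-sparse vector on $H$. Put $Z(\xi)^2=J^{-1}\sum_i|\hat x^{(i)}(\xi)|^2$.

By the Paley–Zygmund and Hoeffding inequalities, there is an absolute $c_0\in(0,1)$ such that each $\xi$ lies in $F=\{\xi:Z(\xi)<c_0\|\hat x(\xi)\|_2\}$ with probability at most $1/L$. Fix signs for which $\|Z\|_2\le2$ and $\sum_F\|\hat x(\xi)\|_2^2\le4/L$.

Apply Lemma 1 to each $x^{(i)}/(2\sqrt J)$, with $U$ the Fourier matrix and $\theta=c_0/(8\sqrt J)$. This gives estimates $Z_k$ with $|Z_k-Z|\le c_02^{-k}/4$ on $S_k$, at total cost $CL^{-1}\log^3L\log(2+ML)$. The sets
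$$\{\xi\in S_k:Z_k(\xi)\ge c_02^{-k}/2\}\ \cup\ \{\xi\in F:\|\hat x(\xi)\|_2>2^{-k}\}$$
form an envelope of $w$, of mass at most $C(\|Z\|_2^2+1)$. Listing the elements of the second set costs $C(\log m)/L=C\beta$. ∎

### B. A Sixth-Moment Inequality

For $f:\Gamma\to\mathbb C$, put $\check f(l)=\sum_\xi f(\xi)\xi(l)$, and let $\mathcal F$ be the inverse of the map $f\mapsto\check f$. The average $\mathbb E_H$ and the norms $\|\cdot\|_{(p)}$ refer to the uniform probability measure on $H$. The *$k$th level* of $f$ is the set $\{2^{-k}<|f|\le2^{1-k}\}$.

**Lemma 3.** Assign to each $a\in\operatorname{supp}f$ a nonzero vector $v_a$ in a real vector space. Suppose that:

1. every relation $a_1+a_2+a_3=a_4+a_5+a_6$ in $\operatorname{supp}f$ also holds for the assigned vectors;
2. for each level and each subspace $W$, at most $\lambda\dim W$ elements of that level have $v_a\in W$.

Then $\|\check f\|_{(6)}\le C\lambda^{1/3}\|f\|_2$.

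*Proof.* *Step 1: Choice of an inner product.* Suppose nonzero vectors $v_a$ span $\mathbb R^p$, and weights $c_a\ge0$ satisfy $\sum_{v_a\in W}c_a\le\frac12\dim W$ for every subspace $W$. For positive definite $Q$, let
$$\Phi(Q)=\log\det Q-\operatorname{tr}Q-\sum_ac_a\log(v_a^TQv_a).$$
Choose a basis $(b_i)$ from the $v_a$ greedily, in increasing order of $v_a^TQv_a$. Apply the weight condition to the span of the vectors with $v_a^TQv_a\le e^{-t}$, and integrate over $t>0$. This gives
$$\sum_ac_a\log_-(v_a^TQv_a)\le\tfrac12\sum_i\log_-(b_i^TQb_i),$$
where $\log_-=\max(-\log,0)$. By Hadamard's inequality,
$$\Phi(Q)\le\tfrac12\log\det Q-\operatorname{tr}Q+\tfrac p2\log(1+\operatorname{tr}Q)+O(1),$$
with the last term independent of $Q$. So $\Phi$ attains a maximum. At the maximum, the vectors $u_a=Q^{1/2}v_a/\|Q^{1/2}v_a\|_2$ satisfy $\sum_ac_au_au_a^T=I-Q\preceq I$.

*Step 2: Layers.* Put $w_a=|f(a)|$ and $w(W)=\sum_{v_a\in W}w_a$. Work in the span of the $v_a$. Starting from $W_0=0$, choose $W_i\supsetneq W_{i-1}$ to maximize
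$$\mu_i=\frac{w(W_i)-w(W_{i-1})}{\dim W_i-\dim W_{i-1}}.$$
The $\mu_i$ are positive and nonincreasing. Layer $i$ consists of those $a$ with $v_a\in W_i\setminus W_{i-1}$. By maximality, Step 1 applies to their images in $W_i/W_{i-1}$, with $c_a=w_a/(2\mu_i)$.

Write $a\sim b$ if $a$ and $b$ lie in the same layer and $|\langle u_a,u_b\rangle|\ge1/5$. For $a$ in layer $i$, Step 1 gives $\sum_{b\sim a}w_b\le50\mu_i$. Hence $\sum_{a\sim b}w_aw_b\le50\int\mu^2$, where the function $\mu$ equals $\mu_i$ on $(\dim W_{i-1},\dim W_i]$.

Let $R_k$ be the levels of $f$, and put $\psi(t)=\lambda\sum_k2^{1-k}1\{0<t\le|R_k|/\lambda\}$. The second hypothesis gives $\int_0^t\mu\le\int_0^t\psi$ at each $t=\dim W_i$. Since $\mu$ is a nonnegative combination of the indicators of these intervals, $\int\mu^2\le\int\mu\psi$. Thus $\int\mu^2\le\int\psi^2\le16\lambda\|f\|_2^2$, and
$$\sum_{a\sim b}w_aw_b\le C\lambda\|f\|_2^2. \tag{3}$$

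*Step 3: Counting relations.* For $p\in\{2,3\}$, consider a relation $a_1+\dots+a_p=a_{p+1}+\dots+a_{2p}$. It lifts to the $v_a$; for $p=2$, add one element to both sides first. Take the highest layer $i$ that occurs, reduce modulo $W_{i-1}$, and take the inner product with the longest remaining vector. This shows that two positions in the relation are related by $\sim$.

Fix these two positions and their values. The weighted sum over the other positions is a Fourier coefficient of a product of $2p-2$ factors $\check w$ or $\overline{\check w}$. By (3),
$$\|\check w\|_{(2p)}^{2p}\le C\lambda\|f\|_2^2\,\|\check w\|_{(2p-2)}^{2p-2}.$$
Apply this for $p=2,3$, and use $\|\check f\|_{(6)}\le\|\check w\|_{(6)}$. ∎

### C. Proof of the Envelope Bound for One Channel

*Proof of Proposition 1.* If $\beta\le\log^{-5}L$, apply Lemma 2 to the envelope with $S_k=\Gamma$ for $k\ge k_0$. The resulting cost is at most $C\beta\log^3L\le C\beta^{2/5}$, and we take $R=\emptyset$.

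Now assume $\beta>\log^{-5}L$. Then $\log m\le L\le\log^2m$, and any fixed negative power of $L$ is smaller than any fixed power of $\beta$. Let $E_k$, $k_0\le k<k_1$, be the levels of $\hat x$. Call $\|\hat x1_E\|_2^2$ the *energy* of a set $E$. By Lemma 2, it suffices to discard a set $R$ of energy $C\beta^{4/3}$, and to cover the sets $E_k\setminus R$ with mass $L^{O(1)}$ and cost $C\beta^{1/3}\log(1/\beta)$.

Since $x$ is supported on at most a fraction $1/L$ of $H$, Hölder's inequality gives
$$|\langle f,\hat x\rangle|\le L^{1/p-1/2}\|\check f\|_{(p)}\qquad(p\ge2). \tag{4}$$

**Part 1: Levels with $2^{-k}\ge L^{-20}$.** Split these levels into $O(1)$ windows, within each of which $2^{-k}$ varies by a factor of at most $L^{1/16}$. Fix a window. Let $\rho$ be its smallest value of $2^{-k}$, and let $E$ be the union of its levels. Then $|E|\le\rho^{-2}\le L^{40}$.

*A small generating set.* Remove from $E$, one after another, $\lceil L^{1/4}\rceil$ maximal subsets with no solution of $a+b=a'+b'$ in four distinct elements. A function supported on such a subset has $\|\check f\|_{(4)}^4\le4\|f\|_2^4$. By (4), each subset has energy at most $2L^{-1/2}$. Put all of them in $R$.

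If the remainder $E'$ is nonempty, let $\Lambda$ be the smallest subset removed. Then $q=|\Lambda|\le\rho^{-2}L^{-1/4}$, and maximality gives $E'\subset\Lambda+\Lambda-\Lambda$.

*Lifting.* Let $\pi:\mathbb Z^q\to\Gamma$ send the standard basis to $\Lambda$. Among the vectors of $\ker\pi$ with coordinate sum zero and $\ell_1$ norm at most 18, choose a maximal linearly independent family. Let $G$ be the quotient of $\mathbb Z^q$ by this family. The order of its torsion subgroup is the greatest common divisor of the maximal minors of the family, so it is at most $18^q$.

Lift each $a\in E'$ to a vector $e_i+e_{i'}-e_{i''}$, and let $v_a$ be its image in $G\otimes\mathbb R$. These images have coordinate sum one, so they are nonzero. They satisfy the first hypothesis of Lemma 3.

Let $W$ be spanned by some of the $v_a$. Define $S(W)$ as the image under $\pi$ of all vectors $e_i+e_{i'}-e_{i''}$ that map into $W$. Then $|S(W)|\le q^3$, and
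$$\operatorname{len}S(W)\le C\big(q\log(2q)+\dim W\log m\big). \tag{5}$$
To see this, encode $q$, the chosen family, a basis of $W$, and the restriction of $\pi$ to the preimage of $W$ in $G$. That preimage has rank $\dim W$ and torsion of order at most $18^q$. Since $\Gamma$ is a product of two cyclic groups, there are at most $m^{\dim W}18^{2q}$ possible restrictions.

*Removing dense subspaces.* Let $\lambda_i=2^{-i}L$ for $i=0,\dots,I$, where $I$ is least with $2^{-I}\le\beta^2$. At stage $i$, repeat the following for as long as possible. If a subspace $W$ contains $v_a$ for more than $\lambda_i\dim W$ surviving elements of $E'$ in one level, delete those elements.

By Lemma 3 and (4), the survivors of stage $i$ have energy at most $C2^{-2i/3}$. Put the final survivors in $R$. Let $W_k$ be the span of the vectors deleted from level $k$, so that $S(W_k)$ covers $E_k\setminus R$. Each deletion from level $k$ at stage $i$ removes energy at least $\lambda_i4^{-k}\dim W$. Hence
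$$\sum_k4^{-k}\dim W_k\le C\sum_{i\le I}2^{-2i/3}/\lambda_i\le C\beta^{-2/3}/L.$$
By (5), the cost is at most $C(L^{-1/8}\log L+\beta^{1/3})$. The mass is $L^{O(1)}$.

**Part 2: Levels with $2^{-k}<L^{-20}$.** Set
$$T=L^2,\qquad\lambda=\beta^2L,\qquad\eta=\beta^{4/3},\qquad P=(\lambda\eta)^2=\eta^5L^2.$$
Both $P$ and $P/\lambda$ are at least one. The function $\phi(z)=\int_0^{|z|}\min(t,T)^4\,t\,dt$ is convex on $\mathbb C$. Its gradient is $\Psi(z)=\min(|z|,T)^4z$, and $|z\Psi(z)|\le6\phi(z)$.

*Choosing what to discard.* Start from zero, and in increasing order of $k$ put $f_k=f_{k-1}+\alpha\hat x1_{E_k}$, where $\alpha\in[0,1]^{E_k}$ minimizes
$$\mathbb E_H\phi(\check f_k)-P\sum_{a\in E_k}\alpha_a|\hat x(a)|^2.$$
Let $\mathcal E_k=\langle f_k,\hat x\rangle$, so that $\|f_k\|_2^2\le\mathcal E_k\le1$. Comparison with $\alpha=0$ at every level gives $\mathbb E_H\phi(\check f_k)\le P\mathcal E_k$. Split $\check f_k$ according to whether its modulus exceeds $T$, and apply (4) with $p=6$ and $p=2$:
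$$\mathcal E_k\le(6P\mathcal E_k)^{1/6}L^{-1/3}+(6P\mathcal E_k)^{1/2}T^{-2}.$$
It follows that $\mathcal E_k\le C\eta$. Put the set $\{a:\alpha_a=1\}$ in $R$. For every other $a\in E_k$, the first-order optimality condition gives
$$|\mathcal F[\Psi(\check f_k)](a)|\ge P2^{-k}. \tag{6}$$
A geometric sum and the Cauchy–Schwarz inequality give, respectively,
$$\sum_k2^{-k}\|f_k\|_1\le C\eta,\qquad \mathbb E_H\big[|\check f_k|^41\{|\check f_k|\le T\}\big]\le C\eta\sqrt P=CP/\lambda. \tag{7}$$

It remains to cover the frequencies that satisfy (6). Fix $k$, and write $f=f_k$, $\rho=2^{-k}$ and $\mu=\lambda\rho\le L^{-19}$.

*Sampling.* A *sample* $z$ of $f$ has independent entries. The entry $z(b)$ equals $f(b)/p_b$ with probability $p_b=\min(1,|f(b)|/\mu)$, and is zero otherwise. Thus $\mathbb Ez=f$ and $|z-f|\le\mu$. The expected support size is at most $\|f\|_1/\mu$, and the total variance is at most $\mu\|f\|_1\le\lambda\mathcal E_k\le L$. By Bernstein's inequality,
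$$\|\check z-\check f\|_\infty\le T/4 \tag{8}$$
except with probability $m^{-10}$. We encode a sample by rounding its nonzero entries to within $m^{-3}$, which takes $O(\log m)$ bits per entry.

Fix a sample $z_0$ that satisfies (8) and has at most $3\|f\|_1/\mu$ nonzero entries. Using its rounded values, define $\Omega=\{|\check z_0|\le2T/3\}$. Then $|\check f|\le T$ on $\Omega$, and $|\check f|\ge T/3$ off $\Omega$. Put $F=1_{\Omega^c}\Psi(\check f)$ and
$$Q_a(z_1,\dots,z_5)=\mathcal F\big[1_\Omega\check z_1\check z_2\check z_3\overline{\check z_4\check z_5}\big](a).$$
Condition (6) implies that $|\mathcal FF(a)|\ge P\rho/2$ or $|Q_a(f,\dots,f)|\ge P\rho/2$.

*The first alternative.* We have $\|F\|_{(1)}\le18P/T$ and $\|F\|_{(2)}\le T^4$. So $\mathcal FF$ is a convex combination of the $4m$ functions $\xi\mapsto(36P/T)\zeta\overline{\xi(l)}$, with $l\in H$ and $\zeta\in\{\pm1,\pm\mathrm i\}$. By Hoeffding's inequality, an average of $C(\log m)/(T\rho)^2$ of them approximates $\mathcal FF$ uniformly to within $P\rho/8$.

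The set where this average has modulus at least $P\rho/4$ covers the first alternative. By Parseval's identity, it has at most $CT^8\rho^{-2}$ elements. Summed over all levels, the cost is at most $C(\log^3m)/T^2\le C\beta$.

*The second alternative.* Take independent samples $z_1,\dots,z_5$, and put $Y_i=Q_a(z_1,\dots,z_i,f,\dots,f)$ for $0\le i\le5$. Let $\mathcal G_i$ be the event that both of the following hold:

- $z_1,\dots,z_i$ satisfy (8);
- if any one of the five arguments is omitted from the product defining $Y_i$, the remaining product, including $1_\Omega$, has all Fourier coefficients at most $C_1P/\lambda$ in modulus.

These events do not depend on $a$. For a large absolute constant $C_1$, (7) shows that $\mathcal G_0$ holds even with $C_1/2$ in place of $C_1$.

Replacing one factor $\check f$ by a fresh sample changes such a Fourier coefficient by $\sum_bc_b(z(b)-f(b))$, or by the conjugate of such a sum. When the earlier samples satisfy (8), Parseval's identity gives $\|c\|_2\le8T^3$. By Hoeffding's inequality, the change is at most $8T^3\mu L\le8L^{-12}$, except with probability $4e^{-cL^2}$. So all the $\mathcal G_i$ hold with probability at least $1-1/m$.

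Condition on $z_1,\dots,z_{i-1}$, and suppose that $\mathcal G_{i-1}$ holds and $|Y_{i-1}|\ge2^{-i}P\rho$. Then $Y_i-Y_{i-1}$ is a sum of independent centered terms, each bounded by $C_1P\mu/\lambda\le32C_1|Y_{i-1}|$. Consequently
$$\mathbb E|Y_i|^4\le C(\mathbb E|Y_i|^2)^2,\qquad \mathbb E|Y_i|^2\ge|Y_{i-1}|^2.$$
By the Paley–Zygmund inequality, $|Y_i|\ge|Y_{i-1}|/2$ with conditional probability at least $c$. After five steps we find that, with probability at least $c^5-5/m\ge c'$, all the $\mathcal G_i$ hold and $|Y_5|\ge P\rho/64$.

When all the $\mathcal G_i$ hold, rounding the samples changes $Y_5$ by at most $CT^4m^{-2}\le P\rho/128$. In that case, output the set of $a$ for which the rounded value has modulus at least $P\rho/128$. Otherwise output the empty set. The output has at most $CT^{10}\rho^{-2}$ elements. It contains any given frequency of the second alternative with probability at least $c'$.

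Take the union of $\lceil C\log(1/\beta)\rceil$ independent outputs, and put the frequencies that are missed in $R$. Their expected energy, over all levels, is at most $\beta^2$. By (7), the expected cost is at most
$$C\log(1/\beta)\Big(\beta+\frac{\log m}{\lambda}\sum_k2^{-k}\|f_k\|_1\Big)\le C\beta^{1/3}\log(1/\beta).$$
By Markov's inequality, some outcome meets both bounds up to a factor of three. The mass is $L^{O(1)}$. ∎

### D. Proof of the Envelope Bound for Many Channels

*Proof of Proposition 2.* Order the nonzero channels by decreasing support size, so that $x_j$ is $\lfloor s/j\rfloor$-sparse. Proposition 1 splits $\hat x_j$ into disjointly supported parts $u_j+v_j$, with
$$\sum_j\|v_j\|_2\le C\sum_j(\beta/j)^{2/3}\|x_j\|_2\le C\beta^{2/3}.$$
By the triangle inequality, $v$ satisfies the required bound. Each $|u_j|$ has an envelope of mass $C\|x_j\|_2^2$ and cost $C(\beta/j)^{0.3}\|x_j\|_2^2$.

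Let group $i\ge0$ consist of the channels with $2^i\le j<2^{i+1}$. Put $t_i=4\log(2^i/\beta)$, and let $U_i(\xi)^2$ be the sum of $|u_j(\xi)|^2$ over the group. For $j$ in the group, let $\tau_j=\min(1/\upsilon_j,2^i)$, where the $\upsilon_j$ are independent and uniform on $[0,1]$.

Fix $\xi$ with $U_i(\xi)>0$. The channels with $|u_j|^2\ge2^{-i-1}U_i^2$ carry at least half of $U_i^2$. Each of them satisfies $t_i\tau_j|u_j|^2\ge U_i^2$ with probability $\min(1,t_i|u_j|^2/U_i^2)$. Let $F_i$ be the set of frequencies at which no channel of the group satisfies this inequality. Then $\mathbb P(\xi\in F_i)\le e^{-t_i/2}=4^{-i}\beta^2$.

At frequencies in $F_i$, move group $i$ from $u$ to $v$. This increases $(\sum_\xi\|v(\xi)\|_1^2)^{1/2}$ by at most $\sum_i2^{i/2}\|U_i1_{F_i}\|_2$, whose expectation is at most $C\beta$. After the move,
$$\|u(\xi)\|_2^2\le2\max_i\ \max_{2^i\le j<2^{i+1}}(i+1)^2t_i\tau_j|u_j(\xi)|^2.$$
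The weight $(i+1)^2t_i\tau_j$ has expectation at most $C\log^4(j/\beta)$. The rules for scaling and maxima therefore give an envelope of expected mass $C\log^4m$ and expected cost
$$C\sum_j(\beta/j)^{0.3}\log^4(j/\beta)\|x_j\|_2^2\le C\beta^{1/4}.$$
Fix the $\tau_j$ so that all three quantities are at most four times their expectations. Lemma 2 then reduces the mass to $C$, at additional cost $C(\beta+L^{-1}\log^4L)\le C\beta^{1/4}$. ∎

### E. Proof of the RIP for Flat Masks

*Proof of Theorem 2.* Put $\beta_*=(\log N)/L\ge\beta$ and $t=\beta_*^{-1/24}$. By hypothesis, $t$ exceeds a large absolute constant.

For $x\in\Sigma_s$, take a nested envelope $(S_k)$ from Proposition 2. Let $D_k=S_k\setminus S_{k-1}$, and put $\sigma(\xi)=2^{-k}$ on $D_k$. Then $\|\sigma\|_2\le C$ and $\|u(\xi)\|_2\le2\sigma(\xi)$. In this proof, frequencies range over $\Gamma_+$, where the functionals $X_\xi$ are independent.

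*Step 1: Large measurements carry little energy.* We claim that, with probability at least $1-m^{-2}$,
$$\sum_\xi|X_\xi(x)|^2\,1\{|X_\xi(x)|>t\sigma(\xi)\}\le C/t\qquad\text{for all }x\in\Sigma_s. \tag{9}$$

Where $|X_\xi(x)|>t\sigma(\xi)$, choose $y_\xi=\zeta2^p\sigma(\xi)$, with $\zeta\in\{\pm1,\pm\mathrm i\}$ and $p\in\mathbb N$, so that
$$|y_\xi|\ge|X_\xi(x)|/4,\qquad\operatorname{Re}\bar y_\xi X_\xi(x)\ge|y_\xi|^2.$$
Put $y_\xi=0$ elsewhere, and let $Y=\|y\|_2$.

A support of size $n_k$ within $D_k$ can be encoded in $C(1+n_k\log t+|D_k|/t)$ bits. Each nonzero value takes at most $C|y_\xi|/\sigma(\xi)$ bits. Since $|y_\xi|\ge t\sigma(\xi)/4$ on the support, the sets $(S_i)_{i\le k}$ and the restriction of $y$ to $S_k$ have a word of length $\ell_k$ with
$$\sum_k4^{-k}\ell_k\le C\beta^{1/4}+C(Y^2+1)/t. \tag{10}$$

Order $\operatorname{supp}y$ by level, using a fixed order within each level. Consider the convex losses
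$$\mathcal L_\xi(x')=-\operatorname{Re}\bar y_\xi X_\xi(x')+|y_\xi|\min_{\|u'\|_2\le2\sigma(\xi)}\|\hat x'(\xi)-u'\|_1.$$
Each is $2|y_\xi|/\sqrt m$-Lipschitz for the $\ell_1$ norm. Run the exponentiated gradient method [24] on the convex hull of the vectors $\pm\sqrt s\,e_i$, with a uniform start and step size $L/4$. Use subgradients and minimizers of least Euclidean norm. The point $x^\xi$ played at $\xi$ depends only on earlier losses. Convexity and the standard regret bound [9, Lemma 2.2] give
$$\sum_\xi\big(\mathcal L_\xi(x^\xi)-\mathcal L_\xi(x)\big)\le\frac{4\log(2N)}L+\frac{Ls}8\sum_\xi\frac{4|y_\xi|^2}m\le C\beta_*+\frac{Y^2}2.$$

Let $u^\xi$ be the minimizer in $\mathcal L_\xi(x^\xi)$, and put $G_\xi=|\sum_jg_j(\xi)u^\xi_j|/\sigma(\xi)$. Since $|g_j|=1$, we have $-\mathcal L_\xi(x^\xi)\le|y_\xi|\sigma(\xi)G_\xi$. Proposition 2 gives $-\sum_\xi\mathcal L_\xi(x)\ge Y^2-CY\beta^{2/3}$. By the Cauchy–Schwarz inequality,
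$$Y^2\le C\beta_*+C\sum_{\xi\in\operatorname{supp}y}\sigma(\xi)^2G_\xi^2. \tag{11}$$

Now fix a word of length $\ell$ for some level $k$, and run the same procedure with the data it encodes. Then $u^\xi$ depends only on the phases at earlier frequencies. Hoeffding's inequality gives $\mathbb Ee^{cG_\xi^2}\le2$ conditionally on those phases. There are at most $\ell$ steps, so $\sum G_\xi^2\le C(\ell+\log m)$ except with probability $2^{-\ell}m^{-2}$.

By Kraft's inequality, this holds for all words simultaneously with probability at least $1-m^{-2}$. On that event, (10) and (11) give $Y^2\le C\beta_*^{1/4}+C(Y^2+1)/t$. Since $t$ is large, (9) follows.

*Step 2: A symmetrized sum.* Fix phases for which (9) holds. Apply Lemma 1 to $Ux=(X_\xi(x))_\xi$ with $\theta=t^{-2}$, so that $\gamma\le C\beta_*^{5/6}$. For $\xi\in D_k$ put $F_\xi=\min(|z_k(\xi)|,t2^{-k})^2$. Then
$$\sum_\xi\big||X_\xi(x)|^2-F_\xi\big|\le C/t+2\|\sigma\|_2^2/t\le C/t.$$
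The set $D_k$ and the values of $F$ on it have a word of length $\ell'_k$, with $\sum4^{-k}\ell_k'\le C\beta_*^{1/4}$.

Let $r_\xi$ be independent signs. By the inequalities of Hoeffding and Kraft, with probability at least $1-m^{-2}$ every $x\in\Sigma_s$ satisfies
$$\Big|\sum_\xi r_\xi F_\xi\Big|\le Ct^2\sum_k4^{-k}\sqrt{|D_k|(\ell_k'+\log m)}\le Ct^2\beta_*^{1/8}=C/t.$$
On the exceptional events, use $\sum_\xi|X_\xi(x)|^2\le s$. We obtain
$$\mathbb E\sup_{x\in\Sigma_s}\Big|\sum_\xi r_\xi|X_\xi(x)|^2\Big|\le C\beta_*^{1/24}. \tag{12}$$

*Step 3: Concentration.* For real $x$, $\|Ax\|_2^2=\sum_\xi\omega_\xi|X_\xi(x)|^2$ with multiplicities $\omega_\xi\in\{1,2\}$, and $\mathbb E\|Ax\|_2^2=\|x\|_2^2$. Symmetrization, contraction and (12) give $\mathbb E\delta_s(A)\le C\beta_*^{1/24}\le1$.

The summands are bounded by $2/L$, and their variances sum to at most $4/L$. Talagrand's inequality for suprema of sums of independent bounded functions [25] therefore gives, for $a>0$,
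$$\mathbb P\big(\delta_s(A)>C\beta_*^{1/24}+a\big)\le e^{-cL\min(a,a^2)}. \tag{13}$$
Take $a=\delta/2$. ∎

### F. Proof of the RIP for Binary Masks

Let $\mathcal B\subset\mathbb R^H$ be a symmetric convex body of Gaussian measure at least $1/2$, with norm $\|\cdot\|_{\mathcal B}$. Its polar has $\mathsf w(\mathcal B^\circ)\le C$, and $\|\cdot\|_{\mathcal B}\le C\|\cdot\|_2$. The next lemma removes spectral peaks by a uniformly small change of the entries.

**Lemma 4.** Let $z\in\mathbb R^H$ be $\sigma$-subgaussian, and let $0<\epsilon\le\min(1,\tau/\sigma)$. Suppose that
$$\mathbb E\sum_\xi(|\hat z(\xi)|-\tau)_+^2\le\sigma^2\epsilon^{10}m.$$
Then, with probability at least $0.9$, one can write $z=v+w$ with
$$\|v\|_\infty\le C\sigma\epsilon,\qquad\|\hat w\|_\infty\le C\tau,\qquad\|w\|_{\mathcal B}\le C\sigma.$$

*Proof.* Rescale so that $\sigma=1$. By duality and Markov's inequality, it suffices to prove that $\mathbb E\sup_{y\in\mathcal Y}\langle z,y\rangle\le C$, where
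$$\mathcal Y=\{y=y'+y'':\ \|y\|_1\le1/\epsilon,\ \|\hat y'\|_1\le1/\tau,\ y''\in\mathcal B^\circ\}.$$
Fix one splitting for each $y$, with $0=0+0$.

Each $y'$ lies in the convex hull of the $4m$ vectors $2\zeta\xi/(\epsilon\sqrt m)$, with $\xi\in\Gamma$ and $\zeta\in\{\pm1,\pm\mathrm i\}$. By Maurey's sampling argument, an average of $q\le m$ of them is within $C\epsilon^{-1}m^{-1/4}q^{-1/2}$ of $y'$ in $\ell_4$. There are at most $(5em/q)^q$ such averages. For $2^i\le m$, take $q=\lfloor c2^i/\log(2m/2^i)\rfloor$. This partitions the possible $y'$ into at most $2^{2^i}$ cells of $\ell_4$ diameter at most
$$\rho_i=C\epsilon^{-1}m^{-1/4}2^{-i/2}\log^{1/2}(2m/2^i).$$
One cell suffices when $q=0$.

Partition the possible $y''$ by Theorem 1(a), and let $d_i$ be the diameter of the cell containing $y''$. Refining both families up to index $i$ partitions $\mathcal Y$ into at most $2^{2^{i+2}}$ cells. The difference $\Delta$ of two points in the cell of $y$ satisfies
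$$\|\Delta\|_2^2\le\rho_i\|\Delta\|_{4/3}+d_i\|\Delta\|_2,\qquad\|\Delta\|_{4/3}^2\le(2/\epsilon)\|\Delta\|_2.$$
Hence
$$2^{i/2}\|\Delta\|_2\le C2^{i/2}d_i+C\epsilon^{-1}(2^i/m)^{1/7}.$$

Let $I$ be the last index with $2^I\le\epsilon^7m$. The right side sums to at most $C$ over $i\le I$. Let $\pi(y)$ be a representative of the cell of $y$ at index $I$. Chaining from $0$ gives $\mathbb E\sup_y\langle z,\pi(y)\rangle\le C$. If $\epsilon^7m<1$, put $\pi(y)=0$ instead.

In both cases $y-\pi(y)=\Delta'+\Delta''$, where $\Delta''\in2\mathcal B^\circ$, $\|\hat\Delta'\|_1\le2/\tau$ and $\|\Delta'\|_2\le C\epsilon^{-5}m^{-1/2}$. Therefore
$$\langle z,y-\pi(y)\rangle\le2\|z\|_{\mathcal B}+2+C\epsilon^{-5}m^{-1/2}\big\|(|\hat z|-\tau)_+\big\|_2,$$
and the right side has expectation at most $C$. ∎

*Proof of Theorem 3.* Put $\epsilon_0=c\delta^{16}$ and $\Theta=C\sqrt{\log(1/\epsilon_0)}$. With $c_1$ as in Remark 1, we may assume that $\Theta^2\beta_*^{1/24}/\delta$ is as small an absolute constant as we need. Let $\mathcal H$ be the set of $h\in\{\pm1\}^H$ such that $\|\hat h\|_\infty\le2\Theta$ and
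$$\Big|\sum_\xi\big(|\hat h(\xi)|^2-1\big)|\hat x(\xi)|^2\Big|\le\delta/2 \tag{14}$$
for all $s$-sparse unit vectors $x\in\mathbb R^H$. Steps 1 and 2 show that $\mathcal H$ meets $C\mathcal B$ for every body $\mathcal B$ as above.

*Step 1: Clipping.* Let $h^0$ have independent uniform sign entries, and let $\chi(t)=\max(-\Theta,\min(t,\Theta))$. Put
$$b=\chi(\operatorname{Re}\hat h^0)+\mathrm i\,\chi(\operatorname{Im}\hat h^0),$$
and define the real vector $z$ by $\hat z=\hat h^0-b$.

The function $t-\chi(t)$ is odd and is a difference of convex 1-Lipschitz functions. The function $\chi^2$ is a difference of convex $2\Theta$-Lipschitz functions. Convex concentration therefore shows that $z$ is $C$-subgaussian, and that the vector $|b|^2-\mathbb E|b|^2$ is $C\Theta$-subgaussian. The entries of the latter are bounded by $2\Theta^2$. Theorem 1(b) and the one-channel case of (12) give
$$\mathbb E\sup_x\Big|\sum_\xi\big(|b(\xi)|^2-\mathbb E|b(\xi)|^2\big)|\hat x(\xi)|^2\Big|\le C\Theta^2\beta_*^{1/24}\le\delta/40.$$
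By Hoeffding's inequality, both $|\mathbb E|b(\xi)|^2-1|$ and $\mathbb E|\hat z(\xi)|^2$ are at most $\epsilon_0^{20}$.

Apply Lemma 4 to $z$, with $\tau=\epsilon_0$ and $\epsilon=\epsilon_0^2$. By Markov's inequality and Theorem 1(a), there is an outcome for which the decomposition $z=v+w$ exists, the supremum above is at most $\delta/4$, and $\|h^0\|_{\mathcal B}+\|z\|_{\mathcal B}\le C$. Put $a_0=h^0-v$. Every entry of $a_0$ is within $\epsilon_0$ of $\pm1$, and
$$\|a_0\|_{\mathcal B}\le C,\qquad\|\hat a_0-b\|_\infty\le C\epsilon_0.$$

*Step 2: Rounding.* Let $\epsilon_{i+1}=\epsilon_i^2$. Suppose that every entry of $a_i$ is within $\epsilon_i$ of $\pm1$, and that $\epsilon_i\ge m^{-2}$. Round the entries of $a_i/(1+\epsilon_i)$ to signs, independently and without bias, and let $z$ be the rounding error.

Each entry of $z$ is $\pm2$ times a centered Bernoulli variable with parameter at most $\epsilon_i$. So $z$ is $\sigma_i$-subgaussian, with $\sigma_i=C/\sqrt{\log(1/\epsilon_i)}$. Bernstein's inequality gives
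$$\mathbb P(|\hat z(\xi)|>a)\le4\exp(-ca\epsilon_i^{-1/4})\qquad(a\ge\epsilon_i^{1/8}).$$
Thus Lemma 4 applies with $\tau=\epsilon_i^{1/8}$ and $\epsilon=\epsilon_i^3$. Choose an outcome with a decomposition $z=v+w$, and put
$$a_{i+1}=a_i/(1+\epsilon_i)+w.$$
This vector differs from a sign vector by $v$, and $\|v\|_\infty\le\epsilon_{i+1}$.

Once $\epsilon_i<m^{-2}$, let $h$ be the sign vector nearest to $a_i$. Then $\|h-a_i\|_2\le\epsilon_i^{3/4}$. Summing all the changes gives
$$\|h\|_{\mathcal B}\le C+C\sum_i\sigma_i\le C,\qquad\|\hat h-b\|_\infty\le C\epsilon_0^{1/8}.$$
In particular, $\|\hat h\|_\infty\le2\Theta$, and $|\hat h|^2$ is uniformly within $C\Theta\epsilon_0^{1/8}\le\delta/8$ of $|b|^2$. So $h\in\mathcal H\cap C\mathcal B$.

*Step 3: The mask distribution.* By Theorem 1(c), $\mathcal H$ supports a symmetric $C$-subgaussian distribution. Draw the $K$ vectors $\sqrt m\,h^{(j)}$ from it independently. The resulting masks are binary, independent and identically distributed. By (14), $\delta_s(A)\le\delta/2+\mathcal O$, where
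$$\mathcal O=\sup_{x\in\Sigma_s}\Big|\sum_{j\ne j'}\langle h^{(j)}*x_j,\,h^{(j')}*x_{j'}\rangle\Big|.$$

For a set $I$ of channels, let $x_I$ be the restriction of $x$ to $I$, and put $\mathcal O_I=\sup_{\Sigma_s}|\langle Ax_I,Ax_{I^c}\rangle|$. Averaging over a uniformly random $I$ gives $\mathcal O\le4\,\mathbb E_I\mathcal O_I$. Polarization gives $\mathcal O_I\le\delta_s(A)$ for any masks.

Take $\nu=\lceil e^{c_2L}\rceil$ independent copies of the matrix. The maximum of $\mathcal O_I$ over the copies is a seminorm in the transfer functions indexed by $I$, and separately in those indexed by $I^c$. As coordinates, use their real and imaginary parts on $\Gamma_+$, omitting the parts that vanish identically.

For the binary masks, these coordinates form a $C$-subgaussian vector with entries bounded by $2\Theta$. For flat masks, their joint law is invariant under sign changes of the coordinates, and each has mean modulus at least $2/\pi$. By Theorem 1(b), Jensen's inequality and contraction, the expectation of any seminorm under the first law is at most $C\Theta$ times its expectation under the second.

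Apply this comparison to $I$ and then to $I^c$, and use (13):
$$\mathbb E\max_{\text{copies}}\mathcal O\le C\Theta^2\,\mathbb E\max_{\text{copies}}\delta_s(A^{\rm flat})\le C\Theta^2\big(\beta_*^{1/24}+\sqrt{c_2}\big)\le\delta/4.$$
Markov's inequality gives $\mathbb P(\mathcal O\le\delta/2)^\nu\ge1/2$. Hence $\mathbb P(\mathcal O>\delta/2)\le1/\nu\le e^{-c_2m/s}$. ∎

### G. Proof of the Lower Bounds

*Proof of Theorem 4.* We may assume $s\le m$, and we write $L=m/s$. For a real matrix, the RIP extends to complex vectors.

Let $\mathcal P\subset\Gamma$ be a progression of $\ell\ge8L$ distinct elements with common difference $\zeta$. Define $\varphi$ by $\hat\varphi=\ell^{-1/2}1_{\mathcal P}$. Write $\zeta(l)=e^{2\pi\mathrm i\theta}$ with $|\theta|\le1/2$. Summing a geometric series gives $|\varphi(l)|^2\le(4m\ell\theta^2)^{-1}$.

The values $\zeta(l)$ are equidistributed over a group of at least $\ell$ roots of unity. So at most $s/2$ points have $|\theta|\le1/(8L)$, and the energy of $\varphi$ on the other points is at most $CL/\ell$. For a unit vector $(a_1,a_2)\in\mathbb C^2$, the scene $(a_1\varphi,a_2\varphi,0,\dots,0)$ is therefore within $C\sqrt{L/\ell}$ of an $s$-sparse scene on the same two channels. It follows that RIP$(s,1/2)$ fails whenever
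$$|g_1|,|g_2|\le D\ \text{ on }\Gamma,\qquad|a_1g_1+a_2g_2|\le\tfrac14\ \text{ on }\mathcal P,\qquad\ell\ge C(1+D^2)L. \tag{15}$$
We look for $\mathcal P$ among the multiples of an element of $\Gamma$ of order $\nu\ge\sqrt m$.

(a) Take $D=1$, $(a_1,a_2)=(1,-1)/\sqrt2$ and $\ell=\lfloor c\log m\rfloor$. The multiples with indices in $(0,\nu/2)$ contain at least $\sqrt m/(3\ell)$ disjoint runs of length $\ell$. These satisfy the middle condition of (15) independently, each with probability at least $e^{-C\ell}\ge m^{-1/4}$. With probability tending to one, some run satisfies it. The last condition of (15) holds when $L$ is a small enough multiple of $\log m$.

(b) Suppose that RIP$(s,1/2)$ holds with $L\le L_0$. Splitting a channel into $\lceil L\rceil$ sparse pieces shows that we may take $D=\sqrt{3L_0}$. Partition the possible values of $(g_1,g_2)$ into cells of diameter at most $1/4$. The number of cells depends only on $L_0$.

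For large $m$, van der Waerden's theorem gives a progression of length at least $C(1+D^2)L_0$ on which $(g_1,g_2)$ stays in one cell. Choose $(a_1,a_2)$ to annihilate one point of that cell. Then (15) holds, which is a contradiction. ∎

## References

[1] Z. T. Harmany, R. F. Marcia, and R. M. Willett, "Spatio-temporal compressed sensing with coded apertures and keyed exposures," arXiv:1111.7247, 2011.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, 2012.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[5] J. Romberg and R. Neelamani, "Sparse channel separation using random probes," arXiv:1002.4222, 2010.

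[6] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630, 2014.

[7] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333, 2018.

[8] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, 2018.

[9] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[10] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[11] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, 2014.

[12] D. Dadush, S. Garg, S. Lovett, and A. Nikolov, "Towards a constructive version of Banaszczyk's vector balancing theorem," *Theory Comput.*, 2019.

[13] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, 2009; and "Multiple channel estimation using spectrally random probes," *Proc. SPIE Wavelets XIII*, 2009.

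[14] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, 2002.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, 2002.

[17] Z. Dvir, S. Saraf, and A. Wigderson, "Breaking the quadratic barrier for 3-LCC's over the reals," *Proc. STOC*, 2014.

[18] A. Mudgal, C. Schildkraut, and D. Zakharov, "Additive energy, Freiman's lemma, and an edge-isoperimetric problem on the boolean cube," arXiv:2611.04644, 2026.

[19] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, 2005.

[20] Q. Li, "Sharp Ramsey bounds and edge distribution in random Cayley graphs on finite abelian groups," arXiv:2612.34536, 2026.

[21] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," *Proc. FOCS*, 2011.

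[22] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inform. Theory*, 2010.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, 1997.

[25] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Ann. Probab.*, 2005.
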